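# Beating 1−1/e in the Heat Conduction Model: A 3/4-Approximation for Influence Maximization in Symmetric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Heat Conduction (HC) model of Golnari, Asiaee, Banerjee and Zhang describes influence among users who can reverse their choices. Its long-run influence spread is submodular, so greedy seed selection has approximation ratio $1-1/e\approx0.632$. To our knowledge, no better constant has been proved. We give a deterministic polynomial-time **$3/4$-approximation for symmetric HC networks**. These are exactly the instances of Friedkin–Johnsen opinion maximization on undirected weighted graphs, with arbitrary internal opinions. The algorithm rounds a semidefinite program by determinantal sampling. Greedy cannot match this guarantee, since it can fall below $0.745$ on the same class. For directed networks in which every node gives weight at least $\beta>0$ to its bias, we give a randomized algorithm with ratio $1-1/e+\min\{\sqrt\beta/8,\,1/20\}-\varepsilon$. It runs in time polynomial in the input size, $1/\beta$ and $1/\varepsilon$.

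## 1 INTRODUCTION

A marketer who can win over only $K$ customers would like to choose those whose example persuades the most people. Kempe, Kleinberg and Tardos [2] studied this *influence maximization* problem mainly for models in which adoption is permanent. For choices that can be undone, such as subscriptions, Golnari et al. [1] proposed the HC model. They proved that maximizing the long-run spread is NP-hard and that the spread is monotone and submodular. Their algorithm C2Greedy therefore achieves the classical ratio $1-1/e$ [3].

Submodularity alone cannot give more, because $1-1/e$ is optimal for maximum coverage unless P = NP [4]. The HC spread, however, has additional structure. If heat flows equally well in both directions along each edge, the spread is governed by a positive definite matrix whose inverse stays entrywise nonnegative when its diagonal is increased. In any HC network, influence also decays geometrically along paths. We use each of these properties to pass $1-1/e$. Our contributions are:

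- A deterministic polynomial-time $3/4$-approximation for symmetric HC networks, for every budget and all bias values (Theorem 1).
- A randomized algorithm that beats $1-1/e$ by $\Omega(\sqrt\beta)$ on directed networks with bias weights at least $\beta$, in time polynomial in the input size and $1/\beta$ (Theorem 2). For $\beta=0.1$, the value used in the experiments of [1], the ratio exceeds $0.67$.
- Symmetric networks on which C2Greedy obtains less than $0.745$ of the optimum (Proposition 2).

Section 2 recalls the model, and Section 3 reduces the symmetric case to a quadratic form. Section 4 presents the algorithms and Section 5 discusses their scope. Proofs are in the Supplementary.

**Related work.** Before [1], Gionis, Terzi and Tsaparas [5] proved the ratio $1-1/e$ for their Campaign problem, which has the same steady-state equations. Boyd et al. [6] later obtained the same ratio in a harmonic opinion model, proved APX-hardness, and studied a concave relaxation. Among progressive models on undirected graphs, greedy beats $1-1/e$ by a constant under independent cascade [7], but not under linear threshold [8]. Recent work on independent cascade attains $1-1/e-\varepsilon$ in nearly linear time [9, 10].

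Several of our tools are borrowed. The relaxation is a perspective semidefinite program for sparse regression [11], with entrywise nonnegativity added. Rounding a convex program by weighted determinants comes from experimental design [12, 13]. Formulas for expected inverses under such distributions appear in [13, 14], and for Laplacians the sampled nodes are the roots of a random spanning forest [15]. Our derandomization follows [16], and guessing a few seeds follows [17]. Theorem 2 uses pipage rounding [18]. The main new step is Lemma 2, which bounds both the size and the value of the sample from a single semidefinite solution.

## 2 THE HC MODEL AND SYMMETRIC NETWORKS

Let $V$ be a set of $n$ nodes. Node $i$ has trust weights $\omega_{ij}\ge0$ with $\sum_j\omega_{ij}=1$, a *bias weight* $\beta_i\in(0,1]$, and a *bias value* $b_i\in[0,1]$. All data are rational. Put $R_{ij}=(1-\beta_i)\omega_{ij}$.

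Nodes in the seed set $S$ are always active. Every other node is active with a probability that evolves as
$$u(i,t+1)=\beta_ib_i+\sum_jR_{ij}\,u(j,t).\tag{1}$$
The basic model of [1] has a common bias value. Letting it vary also covers their extension with media and reluctance terms.

The iteration is a contraction, so it has a unique limit $v$. The *influence spread* is $\sigma(S)=\sum_iv_i$. For a budget $1\le K\le n$, let $\mathrm{OPT}=\max_{|S|\le K}\sigma(S)$.

Call $c_{ij}=R_{ij}/\beta_i$ the *conductance* from $i$ to $j$. The network is **symmetric** if $c_{ij}=c_{ji}$ for all $i,j$. The steady state of a non-seed satisfies
$$v_i=\frac{b_i+\sum_jc_{ij}v_j}{1+\sum_jc_{ij}}.$$
Thus symmetric networks are exactly the Campaign instances of [5] on undirected graphs, with arbitrary nonnegative edge weights $c_{ij}$ and internal opinions $b_i$.

The class includes every network with a common bias weight and a symmetric matrix $\omega$. It does not include connected irregular graphs with a common bias weight below 1 and $\omega_{ij}=1/\deg(i)$. Theorem 2 applies to those.

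## 3 A QUADRATIC FORM FOR THE INFLUENCE SPREAD

Throughout, $T=V\setminus S$. Let $M=\operatorname{diag}(\beta_i)^{-1}(I-R)$, so that $M\mathbf 1=\mathbf 1$. Solving (1) for $\mathbf 1-v$ gives
$$\sigma(S)=n-\mathbf 1_T^\top M_{TT}^{-1}(\mathbf 1-b)_T,\tag{2}$$
where $M_{TT}^{-1}$ is the inverse of the principal submatrix on $T$.

In a symmetric network $M=I+L$, where $L$ is the Laplacian of the conductances. So $M$ is a *Stieltjes matrix*: symmetric and positive definite, with nonpositive off-diagonal entries. Taking a principal submatrix or adding a nonnegative diagonal preserves this property. For a Stieltjes matrix $M$ and a vector $y\ge0$, define
$$F=M^{-1},\qquad f_y(S)=y^\top Fy-y_T^\top M_{TT}^{-1}y_T.\tag{3}$$

Write $M=a(I-W)$ with $a=\lambda_{\max}(M)$. Then $W$ is entrywise nonnegative with spectral radius below 1, and $M_{TT}^{-1}=a^{-1}\sum_{j\ge0}(W_{TT})^j$. In particular, Stieltjes matrices have entrywise nonnegative inverses. The series also expresses $f_y(S)$ as the total weight of the walks that meet $S$, with nonnegative weights. Hence $f_y$ is monotone and submodular. If $y>0$, it is positive on nonempty sets.

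When $b=0$, the spread equals $f_{\mathbf 1}$. For general $b$, expression (2) is bilinear, but a quadratic form approximates it closely enough to preserve the ratio $3/4$.

**Proposition 1.** *In a symmetric network, let $y=\mathbf 1-b/2$ and $B=\sum_ib_i$. For every $S$,*
$$f_y(S)+\tfrac34B\;\le\;\sigma(S)\;\le\;f_y(S)+B.$$

## 4 INFLUENCE MAXIMIZATION BEYOND 1−1/e

### 4.1 INFLUENCE MAXIMIZATION FOR SYMMETRIC NETWORKS

**Theorem 1.** *There is a deterministic polynomial-time algorithm that, given a symmetric HC network and a budget $K$, returns $K$ seeds $S$ with*
$$\sigma(S)\ge\tfrac34\,\mathrm{OPT}.$$
*The same guarantee holds for maximizing $f_y$, for every rational Stieltjes matrix $M$ and rational $y>0$.*

Write $f=f_y$ and $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$. For an integer $k\ge1$ we use the following semidefinite program, in vectors $\mu,x$ and a symmetric matrix $Y$:
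$$\begin{aligned}
\max\quad&2y^\top F\mu-\langle F,Y\rangle\\
\text{s.t.}\quad&Y\succeq\mu\mu^\top,\qquad Y_{ij}\ge0,\qquad\langle F,Y\rangle\le y^\top Fy,\\
&\mu_i^2\le x_iY_{ii},\qquad x_i\ge0,\qquad\textstyle\sum_ix_i\le k.
\end{aligned}\tag{4}$$
In the intended solution, $x$ indicates the seeds, $\mu_i$ is the heat supplied by seed $i$, and $Y=\mu\mu^\top$.

### 4.2 DETERMINANTAL SELECTION

Given a solution of (4) with positive diagonal, draw a set of exactly $k+1$ nodes with probability
$$\Pr(S)\;\propto\;\det(M_{TT})\prod_{i\in S}Y_{ii}.\tag{5}$$
The product favors nodes that the relaxation uses. The determinant equals $\det(M)\det(F_{SS})$, so it discourages seeds that heat the same region. We prove that $\mathbb E f(S)$ is at least $3/4$ of the solution's objective value. Guessing four seeds pays for both the extra node and the numerical error in solving (4).

The sampling can be replaced by a selection rule in closed form. Let $D=\operatorname{diag}(Y_{ii})$, and let $[s^\ell]$ extract the coefficient of $s^\ell$ from a polynomial. For a partial seed set $J$, put $U=V\setminus J$, $\ell=K-|J|$, and
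$$\Lambda(J)=\frac{[s^\ell]\det(M_{UU}+y_Uy_U^\top+sD_{UU})}{[s^\ell]\det(M_{UU}+sD_{UU})}.\tag{6}$$

**Algorithm 1.**

1. If $K\le5$, solve the problem by enumeration. Otherwise form $M$ and $y=\mathbf 1-b/2$.
2. For every set $A$ of four nodes:
   - Delete the indices in $A$ from $M$ and $y$. Solve (4) for the reduced pair with $k=K-5$, to additive error $f(A)/12$ and with all $Y_{ii}>0$.
   - Set $J=A$. While $|J|<K$, add the node $i\notin J$ that minimizes $\Lambda(J\cup\{i\})$.
3. Return the set $J$ with the largest value of $f$.

### 4.3 INFLUENCE MAXIMIZATION FOR DIRECTED NETWORKS

**Theorem 2.** *Consider any HC network with $\beta_i\ge\beta>0$ for all $i$, and let $\varepsilon\in(0,1)$. A randomized algorithm, running in time polynomial in the input size, $1/\beta$ and $1/\varepsilon$, returns at most $K$ seeds $S$ such that, with probability at least $1-2^{-n}$,*
$$\sigma(S)\ge\Big(1-\frac1e+\min\Big\{\frac{\sqrt\beta}{8},\frac1{20}\Big\}-\varepsilon\Big)\mathrm{OPT}.$$

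The algorithm samples random walks, solves the coverage linear program for their prefixes, and applies pipage rounding. Rounding has ratio close to $1-1/e$ only on a prefix that carries about one unit of fractional seeds, spread over many nodes. The walk may stop before the end of such a prefix, and on the shorter prefixes rounding does better. Lemma 4 quantifies this trade-off.

## 5 DISCUSSION

**Comparison with greedy.** Theorem 1 cannot be obtained by a sharper analysis of the algorithm of [1].

**Proposition 2.** *There are symmetric HC instances with $b=0$ on which greedy selection, and hence C2Greedy, has spread less than $0.745\,\mathrm{OPT}$ under every tie-breaking rule.*

**Nearly symmetric networks.** For any HC network, let $\phi=(M^\top)^{-1}\mathbf 1$, $\hat M=\operatorname{diag}(\phi)M$ and $\bar M=(\hat M+\hat M^\top)/2$. Measure asymmetry by the spectral norm
$$\kappa=\|\bar M^{-1/2}\hat M\bar M^{-1/2}\|.$$
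Symmetric networks have $\kappa=1$. Combining Theorem 1 with the standard comparison between the capacities of a Markov chain and its symmetrization (see [19]) gives the following.

**Proposition 3.** *On every HC network with $b=0$, the ratio $3/(4\kappa^2)$ is achievable in deterministic polynomial time. This exceeds $1-1/e$ when $\kappa\le1.08$.*

**Limits.** The APX-hardness proof in [6, Theorem 3.2] uses cubic graphs with unit conductances, which are symmetric. So the best ratio for symmetric networks is bounded away from 1 unless P = NP. We do not claim that $3/4$ is optimal. Algorithm 1 solves $O(n^4)$ semidefinite programs and is much slower than C2Greedy. Our improvement concerns the guarantee, and we report no experiments.

## 6 CONCLUSION

We raised the guarantee for HC influence maximization from $1-1/e$ to $3/4$ on symmetric networks. We also improved it by a constant on directed networks whose bias weights are bounded below by a constant. The exact approximation threshold for symmetric networks remains open, as does reaching $3/4$ at a cost comparable to greedy.

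## 7 Supplementary

### 7.1 Proof of Proposition 1

We have $\mathbf 1=y+b/2$ and $\mathbf 1-b=y-b/2$. Since $M_{TT}^{-1}$ is symmetric, (2) becomes
$$\sigma(S)=n-y_T^\top M_{TT}^{-1}y_T+\tfrac14\,b_T^\top M_{TT}^{-1}b_T.$$
Also $\sigma(\emptyset)=B$, by (2) and $\mathbf 1^\top F=\mathbf 1^\top$. Subtracting gives
$$\sigma(S)=B+f_y(S)-\tfrac14f_b(S).$$
Finally, $M\succeq I$ implies $0\le f_b(S)\le b^\top Fb\le\|b\|^2\le B$. ∎

### 7.2 Proof of Theorem 1

The proof uses three lemmas. In each, $M$ is an $n\times n$ Stieltjes matrix and $y>0$.

**Lemma 1.** *The optimum of (4) is at least $f(S)$ for every $S$ with $|S|\le k$.*

*Proof.* Define $w$ by $w_S=0$ and $w_T=M_{TT}^{-1}y_T\ge0$. Let $\mu=y-Mw$. Then $\mu_T=0$ and $\mu_S=y_S-M_{ST}w_T\ge0$. Since $F\mu=Fy-w$ and $\mu^\top w=0$,
$$\mu^\top F\mu=y^\top F\mu=y^\top Fy-y^\top w=f(S)\le y^\top Fy.$$
Take $Y=\mu\mu^\top$ and let $x$ indicate $S$. This point is feasible and has value $f(S)$. ∎

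**Lemma 2.** *Let $(\mu,x,Y)$ be feasible for (4), with value $\nu$ and all $Y_{ii}>0$. There is $t>0$ such that $Z=t\operatorname{diag}(Y_{ii})$ and $H=(M+Z)^{-1}$ satisfy*
$$y^\top(F-H)y\ge\tfrac34\nu\qquad\text{and}\qquad\operatorname{tr}(ZH)\le k.$$

*Proof.* Put $\tau=\langle F,Y\rangle>0$ and $p=\mu^\top F\mu$. The constraint $Y\succeq\mu\mu^\top$ gives $p\le\tau$. Choose
$$t=\frac{k}{\frac43\tau-p},\qquad N=F+Z^{-1}.$$
Since $\sum_i\mu_i^2/Y_{ii}\le\sum_ix_i\le k$, we have $\mu^\top N\mu\le p+k/t=\frac43\tau$.

The Woodbury identity gives $F-H=FN^{-1}F\succeq0$. By Cauchy–Schwarz, every vector $w$ satisfies
$$(w^\top F\mu)^2\le(w^\top FN^{-1}Fw)(\mu^\top N\mu)\le\tfrac43\tau\cdot w^\top(F-H)w.\tag{7}$$
Taking $w=y$ proves the first claim:
$$y^\top(F-H)y\ge\frac34\cdot\frac{(y^\top F\mu)^2}{\tau}\ge\frac34\,(2y^\top F\mu-\tau)=\frac34\nu.$$

For the second claim, $H$ is entrywise nonnegative because $M+Z$ is Stieltjes. So is $Y$, and therefore
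$$\operatorname{tr}(ZH)=t\sum_iY_{ii}H_{ii}\le t\langle H,Y\rangle=t\big(\tau-\langle F-H,Y\rangle\big).$$
Since $F-H\succeq0$ and $Y\succeq\mu\mu^\top$, inequality (7) with $w=\mu$ gives
$$\langle F-H,Y\rangle\ge\mu^\top(F-H)\mu\ge\frac{3p^2}{4\tau}.$$
Consequently
$$\operatorname{tr}(ZH)\le t\Big(\tau-\frac{3p^2}{4\tau}\Big)=t\Big(\frac43\tau-p-\frac{(2\tau-3p)^2}{12\tau}\Big)\le k.\qquad∎$$

**Lemma 3.** *Let $Z$ be a positive diagonal matrix and $H=(M+Z)^{-1}$. Suppose $\operatorname{tr}(ZH)\le k$ for an integer $1\le k<n$. Draw $S$ of size $k+1$ with probability proportional to $\det(M_{TT})\prod_{i\in S}Z_{ii}$. Then $\mathbb Ef(S)\ge y^\top(F-H)y$.*

*Proof.* For every $n\times n$ matrix $X$,
$$\det(X+sZ)=\sum_{S\subseteq V}s^{|S|}\det(X_{TT})\prod_{i\in S}Z_{ii}.$$
Apply this to $X=M$ and $X=M+yy^\top$. The matrix determinant lemma then yields
$$1+\mathbb E\big[y_T^\top M_{TT}^{-1}y_T\big]=\frac{[s^{k+1}]\det(M+yy^\top+sZ)}{[s^{k+1}]\det(M+sZ)}.\tag{8}$$

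Let $\lambda_1,\dots,\lambda_n>0$ be the eigenvalues of $F^{1/2}ZF^{1/2}$. Let $a_i$ be the coordinates of $F^{1/2}y$ in an orthonormal eigenbasis. Then
$$\operatorname{tr}(ZH)=\sum_i\frac{\lambda_i}{1+\lambda_i},\qquad y^\top Hy=\sum_i\frac{a_i^2}{1+\lambda_i}.$$
After division by $\det M$, the determinant in the denominator of (8) is $\prod_j(1+s\lambda_j)$. The one in the numerator is this product plus $\sum_ia_i^2\prod_{j\ne i}(1+s\lambda_j)$. Write $e_r$ for the elementary symmetric polynomials and $\lambda_{-i}$ for $\lambda$ without entry $i$. We obtain
$$\mathbb E\big[y_T^\top M_{TT}^{-1}y_T\big]=\sum_ia_i^2\,\frac{e_{k+1}(\lambda_{-i})}{e_{k+1}(\lambda_{-i})+\lambda_ie_k(\lambda_{-i})}.\tag{9}$$

We claim that every positive vector $\xi$ with $\sum_j\xi_j/(1+\xi_j)\le k$ satisfies $e_{k+1}(\xi)\le e_k(\xi)$. This is a case of Darroch's theorem [20], and we include a proof.

Suppose $e_{k+1}(\xi)>e_k(\xi)$, so that $\xi$ has at least $k+1$ entries. If $e_k(\xi_{-j})\le e_{k-1}(\xi_{-j})$ for some $j$, then Newton's inequality $e_k^2\ge e_{k-1}e_{k+1}$ gives $e_{k+1}(\xi_{-j})\le e_k(\xi_{-j})$. The recurrence $e_r(\xi)=e_r(\xi_{-j})+\xi_je_{r-1}(\xi_{-j})$ then contradicts the supposition. Hence $e_k(\xi_{-j})>e_{k-1}(\xi_{-j})$ for all $j$, and
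$$k=\sum_j\frac{\xi_je_{k-1}(\xi_{-j})}{e_k(\xi)}=\sum_j\frac{\xi_je_{k-1}(\xi_{-j})}{e_k(\xi_{-j})+\xi_je_{k-1}(\xi_{-j})}<\sum_j\frac{\xi_j}{1+\xi_j}\le k.$$
This contradiction proves the claim.

Applying the claim to each $\xi=\lambda_{-i}$ bounds (9) by $\sum_ia_i^2/(1+\lambda_i)=y^\top Hy$. The lemma follows from (3). ∎

We now prove the theorem, assuming $K\ge6$.

**Rounding.** Scaling $Z$ does not change the distribution in Lemma 3. Lemmas 2 and 3 therefore show that (5) turns a solution of value $\nu$ into $k+1$ nodes with $\mathbb Ef(S)\ge\frac34\nu$.

**The budget.** Let $O$ maximize $f$ among sets of size $K$. Order $O$ so that each element has the largest marginal gain among its remaining elements. By submodularity these gains are nonincreasing. Let $A$ be the first four elements and $\gamma$ the last gain, so $\gamma\le f(A)/4$.

The function (3) for the reduced pair in step 2 is $S\mapsto f(A\cup S)-f(A)$. The set $O\setminus A$ without its last element has $K-5$ nodes and reduced value $f(O)-\gamma-f(A)$. By Lemma 1, the computed solution has value at least $f(O)-\gamma-\frac{13}{12}f(A)$. Rounding gives $K-4$ nodes $S$ with
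$$\mathbb Ef(A\cup S)\ge f(A)+\tfrac34\Big(f(O)-\tfrac14f(A)-\tfrac{13}{12}f(A)\Big)=\tfrac34f(O).$$

**Derandomization.** Let $J\supseteq A$. Conditioned on $J\subseteq A\cup S$, the remaining $K-|J|$ nodes follow a distribution of the form (5) on $V\setminus J$. Identity (8), which holds for every sample size, gives
$$\mathbb E\big[f(A\cup S)\mid J\subseteq A\cup S\big]=y^\top Fy+1-\Lambda(J).$$
For $|J|<K$, reveal a uniformly random element of $(A\cup S)\setminus J$. This shows that $\Lambda(J)$ is a convex combination of the values $\Lambda(J\cup\{i\})$. So the conditional expectation never decreases during step 2, and the final set has $f(J)\ge\frac34f(O)$.

**Running time.** The coefficients in (6) are computed exactly by interpolation. The feasible region of (4) is convex and has a polynomial-time separation oracle. It lies in a ball of radius $2^{\mathrm{poly}}$, where poly denotes a polynomial in the input size. It contains a ball of radius $2^{-\mathrm{poly}}$ centered at
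$$\mu=0,\qquad x=\mathbf 1/(2n),\qquad Y=\zeta(I+\mathbf 1\mathbf 1^\top),$$
for a suitable $\zeta=2^{-\mathrm{poly}}$. Under these conditions the ellipsoid method finds a rational feasible point within $\eta$ of the optimum in time polynomial in the input size and $\log(1/\eta)$ [21]. Moving that point slightly toward the center makes every $Y_{ii}$ positive. The required accuracy $f(A)/12$ is a positive rational of polynomial length.

**From $f$ to $\sigma$.** Let $S^*$ be optimal for $\sigma$. By Proposition 1, the output $J$ satisfies
$$\sigma(J)\ge f(J)+\tfrac34B\ge\tfrac34\big(f(S^*)+B\big)\ge\tfrac34\,\mathrm{OPT}.\qquad∎$$

### 7.3 Proof of Theorem 2

Put $\delta=\min\{\sqrt\beta/8,1/20\}$ and $\rho=1-1/e+\delta$.

**Lemma 4.** *Let $s_1\ge\dots\ge s_{m+1}=0$ satisfy $p_j:=s_j-s_{j+1}\ge\beta s_j$ for all $j\le m$. For $x_1,\dots,x_m\in[0,1]$, let*
$$\ell_j=\min\Big\{1,\sum_{i\le j}x_i\Big\},\qquad r_j=1-\prod_{i\le j}(1-x_i).$$
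*Then $\sum_jp_j(r_j-\rho\ell_j)\ge0$.*

*Proof.* Replacing $x_j$ by $\ell_j-\ell_{j-1}$ preserves every $\ell_j$ and does not increase any $r_j$. So assume $\sum_ix_i\le1$.

Let $q_j=\sum_{i\le j}x_i^2\le1$. Cauchy–Schwarz gives $\sum_{i\le j}x_i^3\ge q_j^2$. Expanding the logarithm, and using $-\ln(1-a)\le a+a^2$ on $[0,\frac12]$, we get
$$1-r_j\le e^{-\ell_j-q_j/2-q_j^2/3}\le e^{-\ell_j}(1-q_j/2)\le e^{-\ell_j}-0.18\,q_j.$$

Next, $1-e^{-t}\ge(1-1/e)t+\frac14t(1-t)$ on $[0,1]$. Indeed, the difference vanishes at both endpoints, is concave on $[0,\ln2]$, and is convex on $[\ln2,1]$ with derivative $2/e-3/4<0$ at 1.

For $t\in[0,1]$ write $\theta=2t-1$ and $d=t(1-t)=(1-\theta^2)/4$. Define
$$g(t)=3t^2-2t^3,\qquad h(t)=d\,(\tfrac14+\delta\theta)\ge0.$$
Then $\frac14t(1-t)-\delta t=h(t)-\delta g(t)$, so
$$r_j-\rho\ell_j\ge h(\ell_j)+0.18\,q_j-\delta g(\ell_j).$$
Use $p_j\ge\beta s_j$ on the first term and summation by parts on the other two:
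$$\sum_jp_j(r_j-\rho\ell_j)\ge\sum_js_j\Big[\beta h(\ell_j)+0.18\,x_j^2-\delta\big(g(\ell_j)-g(\ell_j-x_j)\big)\Big].$$

Take $t=\ell_j$ and $x=x_j$. Since $g(t)-g(t-x)=6dx+3\theta x^2-2x^3$, the bracket is at least
$$(0.18-3\delta\theta)\,x^2-6\delta d\,x+\beta d\,(\tfrac14+\delta\theta).$$
The leading coefficient is positive. Because $\delta^2\le\beta/64$, the discriminant is nonpositive provided that
$$(\tfrac14+\delta\theta)(0.18-3\delta\theta)-\tfrac9{256}(1-\theta^2)\ge0.$$
For $\delta\le1/20$ the left side is at least $0.0098-0.0285|\theta|+0.0276\,\theta^2$. This is positive, since $0.0285^2<4(0.0098)(0.0276)$. So every bracket is nonnegative. ∎

**Sampling.** Let $m=\lceil\beta^{-1}\ln(4n/\varepsilon)\rceil$. Draw a walk $w_1,\dots,w_m$ with $w_1$ uniform and transition matrix $\omega$. Put $s_j=\prod_{i<j}(1-\beta_{w_i})$ for $j\le m$, and $s_{m+1}=0$. The numbers $p_j=s_j-s_{j+1}$ sum to 1 and satisfy $p_j\ge\beta s_j$. With $P_j=\{w_1,\dots,w_j\}$, define
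$$\psi_w(S)=\sum_jp_j\Big(b_{w_j}+(1-b_{w_j})\,\mathbf 1[S\cap P_j\ne\emptyset]\Big)\in[0,1].$$

By (1), $v_i$ is the expected payoff of a walk from $i$ that stops at each visited node $i'$ with probability $\beta_{i'}$. The payoff is 1 if the walk has met $S$, and otherwise the bias value of its last node. The function $\psi_w$ corresponds to forcing a stop at step $m$. Hence
$$|n\,\mathbb E\psi_w(S)-\sigma(S)|\le n(1-\beta)^m\le\varepsilon/4.$$
Let $\hat\sigma$ be $n$ times the average of $\psi_w$ over $\lceil24n^3/\varepsilon^2\rceil$ independent walks. By Hoeffding's inequality and a union bound, $|\hat\sigma(S)-\sigma(S)|\le\varepsilon/2$ for all $S$, except with probability $2^{n+1}e^{-3n}\le2^{-n}$.

**Rounding.** Replace each indicator in $\hat\sigma$ by $\ell_j=\min\{1,\sum_{i\in P_j}x_i\}$, and maximize over $x\in[0,1]^V$ with $\sum_ix_i\le K$. This linear program has value at least $\max_{|S|\le K}\hat\sigma(S)$.

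The function $\hat\sigma$ is a constant plus a weighted coverage function. For such a function, pipage rounding [18] finds in polynomial time a set $S$ with $|S|\le K$ whose value is at least that obtained by replacing each indicator by $r_j=1-\prod_{i\in P_j}(1-x_i)$.

Since $r_j\le\ell_j\le1$, we have $r_j-\rho\ell_j\le1-\rho$. So for any $b\in[0,1]$,
$$b+(1-b)r_j-\rho\big(b+(1-b)\ell_j\big)=b(1-\rho)+(1-b)(r_j-\rho\ell_j)\ge r_j-\rho\ell_j.$$
Apply Lemma 4 to each sampled walk, giving position $j$ the value $x_{w_j}$ on a first visit and 0 on a repeat visit. This yields $\hat\sigma(S)\ge\rho\max_{|S'|\le K}\hat\sigma(S')$. As $\mathrm{OPT}\ge1$, we conclude that $\sigma(S)\ge\rho\,\mathrm{OPT}-\varepsilon\ge(\rho-\varepsilon)\mathrm{OPT}$. ∎

### 7.4 Proof of Proposition 2

We first allow node weights $y\ge0$ and take $M=\operatorname{diag}(y)+L$. Then $f_y(S)=\sum_iy_iv_i$, where $v_S=\mathbf 1$ and $\mathbf 1_T-v_T=M_{TT}^{-1}y_T$. By the rank-one update for an inverse after deleting one index (as in [1, Lemma 1]), the marginal gain of $i\in T$ is $(1-v_i)^2/(M_{TT}^{-1})_{ii}$.

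Let $K$ be a large multiple of 100. Use the following three groups, with no edges other than those listed.

| Group | Size | Weight $y_i$ | Conductance to each node of $O$ | $M_{ii}$ |
|---|---|---|---|---|
| $O$ | $K$ | $1$ | none | $17/8$ |
| $X$ | $0.46K$ | $0$ | $1/(0.46K)$ | $50/23$ |
| $X'$ | $K/4$ | $1/2$ | $1/(2K)$ | $1$ |

Consider the walk that moves from $i$ to $j$ with probability $c_{ij}/M_{ii}$ and otherwise stops. It visits $O$ at every second step and stops there with probability $8/17$, so its expected length is $O(1)$. Each step reaches a given node with probability $O(1/K)$. Since $M_{ii}(M_{TT}^{-1})_{ii}$ is the expected number of visits to $i$, starting from $i$, before stopping or meeting $S$, it equals $1+O(1/K)$ uniformly in $S$.

While $O$ contains no seed, its nodes share a value $a<1$. Non-seeds in $X$ have value $a$, and those in $X'$ have value $a/2$. Up to factors $1+O(1/K)$, the gains in the three groups are
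$$\tfrac{17}8(1-a)^2,\qquad\tfrac{50}{23}(1-a)^2,\qquad(1-a/2)^2.$$
Any remaining node of $X$ therefore strictly beats every node of $O$. Once $X$ is exhausted, $\frac{17}8a\ge1+\frac a{16}$, so $a\ge\frac{16}{33}$ and
$$\frac{(1-a/2)^2}{(1-a)^2}\ge\frac{625}{289}>\frac{17}8.$$
So any remaining node of $X'$ also strictly beats every node of $O$.

Greedy thus takes all of $X\cup X'$ and then $0.29K$ nodes of $O$. The other nodes of $O$ have value $9/17$. Seeding $O$ instead has total value $17K/16$. The ratio is at most
$$\frac{\frac18+0.29+0.71\cdot\frac9{17}}{17/16}<0.7444.$$

It remains to remove the weights. Fix $K$ and multiply all conductances by an even integer $N$. Expand each node of $O$ into a star of $N$ nodes, and each node of $X'$ into a star of $N/2$ nodes, with internal conductances $C$. Treat each node of $X$ as a one-node star, and give every node weight 1. This is a symmetric HC network.

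As $C\to\infty$ and then $N\to\infty$, the quantity $\sigma(S)/N$ tends, uniformly in $S$, to $f_y$ of the set of stars that $S$ meets. A second seed in a star has vanishing gain, and all comparisons above are strict. For large $N$ and $C$, greedy therefore selects stars as described, and its ratio is below $0.745$. ∎

### 7.5 Proof of Proposition 3

The matrix $M^{-1}=\sum_{j\ge0}R^j\operatorname{diag}(\beta_i)$ is nonnegative with positive diagonal, so $\phi>0$. We have $\hat M\mathbf 1=\phi$ and $\mathbf 1^\top\hat M=\mathbf 1^\top$. Thus $\bar M$ has nonpositive off-diagonal entries and positive row sums $y=(\phi+\mathbf 1)/2$, which makes it Stieltjes.

Let $f$ be the function (3) for $(\bar M,y)$. Substituting $w=\mathbf 1-z$ and minimizing over $z$ supported on $T$ shows that
$$f(S)=\min\{w^\top\bar Mw:\ w_S=\mathbf 1\}.$$
Since $b=0$, the steady state satisfies $(\hat Mv)_T=0$. Hence $\sigma(S)=\mathbf 1^\top\hat Mv=w^\top\hat Mv$ for every $w$ with $w_S=\mathbf 1$.

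Taking $w=v$ gives $\sigma(S)=v^\top\bar Mv\ge f(S)$. Taking $w$ to be the minimizer gives $\sigma(S)\le\kappa\sqrt{f(S)\,\sigma(S)}$. So $f\le\sigma\le\kappa^2f$, and Theorem 1 applied to $f$ gives the ratio $3/(4\kappa^2)$. ∎
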